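\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[colorlinks,linkcolor=orange,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\Greg}{\Gamma_{\mathrm{reg}}}
\newcommand{\nin}{\nu_{\mathrm{in}}}
\newcommand{\nout}{\nu_{\mathrm{out}}}
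\newcommand{\mub}{\mu_{\partial}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Jtri}{J_{\mathrm{tri}}}

\begin{document}

\title{Linear Acceleration of Constrained Sampling:\\ A Boundary Layer Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew-reflected non-reversible Langevin dynamics (SRNLD) samples a Gibbs distribution on a constrained domain, using a skew-symmetric matrix field $J$ to turn both the drift and the direction of reflection. It is known to be no slower than reflected Langevin dynamics. We determine how much faster it can be. For a suitable smooth $J$ run at strength $\gamma$, the total variation mixing time from the worst starting point has order $1/\gamma$, and this order is optimal. Consider a strongly log-concave target on a smooth, positively curved convex body in $\R^d$, $d\ge2$, whose unconstrained mode is not on the boundary. A divergence-free $J$ with this property exists if and only if the mode violates the constraint and $d\neq3$. If the usual divergence correction is allowed, an explicit field works for every smooth target and every $d\geq 2$. No field that annihilates the boundary normal attains this order. The gain comes from a boundary layer: as $\gamma\to\infty$, the rescaled dynamics converges to a piecewise deterministic process that crosses the domain along a flow and then slides a random distance along the boundary.
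\end{abstract}

\section{Introduction}

Given a compact set $K\subset\R^d$ and a potential $f$, the task in constrained sampling is to draw from
\begin{equation}
\mu(dx)=\rho(x)\,dx,\qquad \rho(x)\propto e^{-f(x)},\qquad x\in K.
\end{equation}
Bayesian regression under a norm constraint is a typical example. The basic continuous-time sampler is the \textit{reflected Langevin dynamics} (RLD), whose discretization is the projected Langevin Monte Carlo algorithm of \cite{BEL}.

Without constraints, an irreversible drift that preserves $\mu$ improves the spectral gap, the asymptotic variance and the large deviation rate function \cite{HHS,LNP,RS}. Du, Feng, Tu, Wang and Zhu \cite{DFTWZ} carried this idea to constrained domains with the \textit{skew-reflected non-reversible Langevin dynamics} (SRNLD). For a skew-symmetric matrix field $J$ and a strength $\gamma\geq0$, it reads
\begin{equation}\label{eq:SRNLD}
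dX_t=\big[-(I+\gamma J)\nabla f+\gamma\,\nabla\cdot J\big](X_t)\,dt+\sqrt2\,dW_t-\big[(I+\gamma J)\n\big](X_t)\,dL_t .
\end{equation}
Here $\n$ is the outward unit normal, $(\nabla\cdot J)_i=\sum_j\partial_jJ_{ij}$, and $L$ is a nondecreasing process that grows only when $X_t\in\partial K$. The case $\gamma=0$ is RLD. In \cite{DFTWZ} the field is divergence-free. The term $\gamma\nabla\cdot J$ is the usual correction \cite{MCF} that keeps $\mu$ invariant when it is not.

It was shown in \cite{DFTWZ} that SRNLD converges at a rate no worse than that of RLD. Wang, Tu, Wang and Zhu \cite{WTWZ} then asked how $J$ should be designed. They proposed divergence-free fields with $J\n=0$ on $\partial K$, which makes the reflection normal. For this class they proved that the rate function does not decrease and that the asymptotic variance does not increase. They left open the size of the gain and the optimization of $J$. Later work keeps the reflection normal \cite{AWWZ}, replaces the boundary by a penalty \cite{ADW}, or adds a velocity variable \cite{DFZ}.

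The theory without boundary suggests what to expect. For a fixed smooth drift of strength $\gamma$, the spectral gap stays bounded if the flow has a nonconstant $H^1$ eigenfunction \cite{CKRZ,FHPS,FLLX}. The flow of $J\nabla f$ always has one, namely $f$. Exponentially mixing flows do much better \cite{FI,CFIN,ELM}, but no Lipschitz flow relaxes in a time of smaller order than $\gamma^{-1}\log\gamma$. Removing the logarithm amounts to anomalous dissipation, which has been obtained with rough velocity fields \cite{DEIJ,AV,JS}.

In this paper, we show that oblique reflection removes both obstacles, with smooth and time-independent coefficients. Our main results (Theorems~\ref{thm:main} and~\ref{thm:design}) give
\begin{equation}\label{eq:goal}
\sup_{x\in K}\TV\big(\Prob_x(X_t\in\cdot),\mu\big)\le Ce^{-c\gamma t},\qquad t\ge0,\quad \gamma\ge\gamma_0,
\end{equation}
with constants independent of $\gamma$, in the following situations.
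\begin{itemize}
\item For a strongly convex $f$ on a smooth, positively curved convex body, with minimizer $x_*\notin\partial K$, some divergence-free $J$ satisfies \eqref{eq:goal} if and only if $x_*\notin K$ and $d\ne3$.
\item For every smooth $f$ on every smooth convex body in dimension $d\ge2$, an explicit $J$, not necessarily divergence-free, satisfies \eqref{eq:goal}.
\item For a linear $f$ on a ball, a constant $J$ satisfies \eqref{eq:goal} if and only if a Kalman rank condition holds.
\end{itemize}
No field has a mixing time of smaller order than $1/\gamma$, and no field with $J\n=0$ attains this order. For the fields of \cite{WTWZ} the mixing time does not even tend to zero (Proposition~\ref{prop:lower}). So at large strength a good design has to keep the reflection oblique. There are three difficulties in proving \eqref{eq:goal}.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Singular limit:} On the time scale $1/\gamma$ the noise vanishes and the reflection becomes tangential. The symmetric part of the Dirichlet form does not see $J$, so a Poincar\'e inequality gives no gain.
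\item \textbf{Uniformity:} Weak convergence to an ergodic limit does not control total variation. We need a lower bound on the transition density that survives as the noise vanishes.
\item \textbf{Exceptional points:} The bound must hold from points where the drift grazes the boundary. It must also hold from zeros of $J\n$, which always exist on a convex body in odd dimension.
\end{enumerate}

The key observation is that a particle pressed against the boundary is carried along it at very high speed, inside a layer of width $1/\gamma$. The place where it leaves the layer remains random as $\gamma\to\infty$. We compute the law of this place and obtain a piecewise deterministic limit (Theorem~\ref{thm:limit}). A local version of the same computation, on the scale $\gamma^{-1/2}$ of the interior noise, gives the density bound.

Several ingredients have precedents. Skew-symmetric reflection fields with exponential stationary laws go back to Harrison and Williams \cite{HW}. Tangential limits of planar reflected Brownian motion without drift were studied in \cite{BM,BCMR}. The layer resembles Stommel's boundary current \cite{Stommel}, and the normal motion in it is approximately a Brownian motion with inert drift, whose escape law was found by Knight \cite{Knight} and White \cite{White}. The resulting exponential clock has the form used in piecewise deterministic Monte Carlo \cite{Bierkens}, although our limit has no velocity variable. We also use Krener's accessibility argument \cite{Krener}, as in the theory of randomly switched flows \cite{BH,BLMZ}, a transversality argument in the spirit of Lobry \cite{Lobry}, and Davies' exponential weights \cite{Davies}.

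Section~\ref{sec:main} contains the constructions and the main theorems, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:notation} lists the notation, Appendix~\ref{app:lemmas} proves the technical lemmas, and Appendix~\ref{app:construction} verifies the constructions.

\section{Main Results}\label{sec:main}

Smooth means $C^\infty$. Vector fields act on functions as derivations, so that $bu=\langle b,\nabla u\rangle$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $P_t$ for the semigroup of \eqref{eq:SRNLD}. Positive constants $c,C$ may depend on $K,f,J$, but never on $\gamma$. Set
\[
\tmix(\gamma J)=\inf\Big\{t:\sup_{x\in K}\TV(P_t(x,\cdot),\mu)\le\tfrac14\Big\},\qquad
\trel(\gamma J)=\inf\Big\{t:\|P_t-\mu\|_{L^2\to L^2}\le\tfrac12\Big\}.
\]
Since $\|P_t-\mu\|_{L^1\to L^1}\le2$, interpolation between $L^1$ and $L^\infty$ gives $\trel\le3\tmix$.

\begin{definition}
The field $J$ \emph{accelerates linearly} if \eqref{eq:goal} holds for some $c,C,\gamma_0>0$. It \emph{saturates} if $\inf_\gamma\trel(\gamma J)>0$.
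\end{definition}

The first assumption is in force throughout the paper.

\begin{assumption}[Regularity]\label{as:reg}
We have $d\ge2$, and $K$ is the closure of a bounded connected open set with smooth connected boundary. The potential $f$ and the field $J=-J^\top$ are smooth on $K$.
\end{assumption}

We extend $f$ and $J$ smoothly beyond $K$. Let $r$ be a smooth function that is positive in the interior of $K$ and equals the signed distance to $\partial K$ near $\partial K$. Define
\begin{equation}
b=\nabla\cdot J-J\nabla f,\qquad \tau=J\nabla r,\qquad h=br .
\end{equation}
On $\partial K$, the field $\tau=-J\n$ is tangent and $h=-\langle b,\n\rangle$ is the inward speed of $b$. Let $\varphi_t$ be the flow of $b$, and let $\psi_a$ be the flow of $\tau$ on $\partial K$. Put $\Gin=\{y\in\partial K:h(y)>0\}$ and $\Gout=\{y\in\partial K:h(y)<0\}$.

\begin{assumption}[No Trapping]\label{as:trap}
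There is a smooth function $\ell$ with $b\ell>0$ on $K$.
\end{assumption}

Under Assumption~\ref{as:trap}, the orbit of $b$ from $y\in\Gin$ first returns to $\partial K$ at a bounded time $\theta(y)$, at a point $S(y)$. We call this arc a \textit{chord}. Let $\Greg=\{y\in\Gin:S(y)\in\Gout\}$. This set is open, $\theta$ is smooth on it, and $S$ maps it diffeomorphically onto an open subset of $\Gout$. On $\Greg$ and $\Greg\times\R$ define
\[
\tau^*=(DS)^{-1}(\tau\circ S),\qquad \hat\tau=(\tau,0),\qquad \hat\tau^*=(\tau^*,-\tau^*\theta).
\]
Thus $\hat\tau^*$ is the pull-back of $\hat\tau$ under $\hat S(y,t)=(S(y),t+\theta(y))$. Let $G$ be the set of $y\in\Greg$ at which $\tau,\tau^*$ and their iterated Lie brackets span $T_y\partial K$. Let $\hat G\subset G$ be the set of $y$ at which $\hat\tau,\hat\tau^*$ and their iterated brackets span $T_y\partial K\times\R$. Both sets are open. Finally, let
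\[
F=\{y\in\partial K:\psi_a(y)\notin G\text{ for all }a\ge0\},\qquad U=\partial K\setminus F .
\]

\begin{assumption}[Bracket Condition]\label{as:bracket}
The set $\hat G$ is nonempty, $F$ is finite, and $U$ is connected. At each point of $F$, either $h<0$, or $h=0$ and $bh>0$.
\end{assumption}

The assumptions have the following roles.
\begin{itemize}
\item \textbf{Existence of the limit (Theorem~\ref{thm:limit}):} Assumption~\ref{as:trap} makes the particle return to the boundary, where all the randomness of the limit is produced.
\item \textbf{Linear acceleration (Theorem~\ref{thm:main}):} The set $G$ spreads this randomness over all directions, and $\hat G$ rules out periodicity. The set $F$ is finite and forward invariant, so it consists of zeros of $\tau$. The sign conditions prevent the particle from lingering there.
\end{itemize}

\subsection{Construction of \texorpdfstring{$J(x)$}{J(x)}}

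The three propositions of this subsection are proved in Appendix~\ref{app:construction}.

\subsubsection{In a Ball and Its Diffeomorphic Images}

Let $\Jtri$ be the matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal and $0$ elsewhere. Up to scaling, this is the constant matrix used as a baseline in \cite{WTWZ}. On the closed unit ball define
\begin{equation}\label{eq:Psi}
\Psi(x)=\Jtri+\frac1d\big(e_1x^\top-xe_1^\top\big).
\end{equation}
If $\Phi$ is a diffeomorphism and $J'$ is a skew-symmetric field on its image, the \textit{Piola transform} of $J'$ is
\[
\Phi^\sharp J'=|\det D\Phi|\,(D\Phi)^{-1}(J'\circ\Phi)(D\Phi)^{-\top}.
\]

\begin{proposition}\label{prop:ball}
Assumptions~\ref{as:trap} and~\ref{as:bracket} hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $K$ is the unit ball, $f(x)=\langle v,x\rangle$, and $J$ is constant with
\begin{equation}\label{eq:Kalman}
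\operatorname{span}\{Jv,J^2v,\dots,J^dv\}=\R^d .
\end{equation}
\item $\Phi$ is a diffeomorphism of $K$ onto the closed unit ball, $f$ is any smooth function, and $J=e^f\,\Phi^\sharp\Psi$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:Kalman} holds for $J=\Jtri$ and almost every $v$ when $d$ is even. Case (b) applies to every convex body with smooth boundary.

\subsubsection{Divergence-Free Fields}

Fix $K$ and $f$. Let $\calO$ be the set of divergence-free fields $J$ that satisfy Assumption~\ref{as:trap} and the following condition. At every zero $y\in\partial K$ of $\tau$, the linearization $M:T_y\partial K\to T_y\partial K$ of $\tau$ satisfies
\begin{equation}\label{eq:zeros}
df(Mb)>0,\qquad\text{and}\qquad \sup_{a>0}df(Me^{aM}v)>0\quad\text{for all }v\in T_y\partial K\setminus\{0\}.
\end{equation}
The vector $b(y)$ is tangent there, because $h=\tau f$ on $\partial K$ when $\nabla\cdot J=0$. The condition is vacuous if $J\n$ never vanishes.

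\begin{proposition}\label{prop:generic}
Let $d\ge4$. Then $\calO$ is open in the space of divergence-free skew-symmetric fields with the $C^\infty$ topology, and Assumption~\ref{as:bracket} holds on a residual, hence dense, subset of $\calO$.
\end{proposition}

For example, let $d\geq4$ be even, and let $\mu$ be a Gaussian truncated to a convex $K$ that does not contain its mean. For an invertible constant $J$, the field $b$ is affine and does not vanish on $K$, so Assumption~\ref{as:trap} holds with a linear $\ell$. Hence $J\in\calO$, and arbitrarily small perturbations of $J$ satisfy all three assumptions.

\begin{proposition}\label{prop:convex}
Let $K$ be a convex body whose boundary is smooth and has positive principal curvatures. Let $f$ be smooth and strongly convex on $\R^d$, with minimizer $x_*\notin K$. If $d\ne3$, then some divergence-free $J$ satisfies Assumptions~\ref{as:trap} and~\ref{as:bracket}. If $d=2$, every nonzero constant $J$ does.
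\end{proposition}

\subsection{Preliminaries: Invariant Measure and Lower Bounds}

Equation \eqref{eq:SRNLD} has a unique strong solution, which is a Feller process \cite{LS}. Its generator is $\calL_0+\gamma b$, where $\calL_0=\Delta-\langle\nabla f,\nabla\rangle$, with the boundary condition $\partial_{\n}u=\gamma\,\tau u$. Let $\mub$ be $\rho$ times the surface measure on $\partial K$. Since $\rho b=\nabla\cdot(\rho J)$, integration by parts gives
\begin{equation}\label{eq:A}
\calA(u,v):=\int_Kv\,bu\,d\mu+\int_{\partial K}v\,\tau u\,d\mub=\int_K\langle\nabla v,J\nabla u\rangle\,d\mu=-\calA(v,u).
\end{equation}
If $u$ satisfies the boundary condition, then
\begin{equation}\label{eq:form}
\int_Kv\,(\calL_0+\gamma b)u\,d\mu=-\int_K\langle\nabla u,\nabla v\rangle\,d\mu+\gamma\calA(u,v).
\end{equation}
Hence $\mu$ is invariant, the adjoint semigroup corresponds to $-J$, and $\frac{d}{dt}\|P_tu\|^2=-2\|\nabla P_tu\|^2$. Nash's argument \cite{Nash} uses only these facts and the Nash inequality on $K$. So, uniformly in $\gamma$,
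\begin{equation}\label{eq:Nash}
\sup_K|P_tu|\le Ct^{-d/4}\|u\|,\qquad 0<t\le1,\quad u\in C(K).
\end{equation}
We also have $\nabla\cdot(\rho b)=0$. Taking $v=1$ in \eqref{eq:A} therefore gives the balance law
\begin{equation}\label{eq:balance}
\int_{\partial K}\tau u\,d\mub=\int_{\partial K}hu\,d\mub .
\end{equation}
Equivalently, the Jacobian of $\psi_a$ at $y$ with respect to $\mub$ is $\exp(-\int_0^ah(\psi_uy)\,du)$.

The next proposition collects the obstructions to acceleration. They follow from the standard comparison with the transport equation; see \cite{CKRZ,FI}.

\begin{proposition}[Lower Bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every $J$ satisfies $\trel(\gamma J)\ge c/\gamma$ for $\gamma\ge1$.
\item If $J\n=0$ on $\partial K$, then $\trel(\gamma J)\ge c\gamma^{-1}\log\gamma$ for large $\gamma$.
\item If a nonconstant smooth $\phi$ has $b\phi=0$ on $K$ and $\tau\phi=0$ on $\partial K$, then $J$ saturates. Such a $\phi$ exists if $\nabla\cdot J=0$ and one of the following holds: $J\n=0$ on $\partial K$; $\min_Kf<\min_{\partial K}f$; or $d=3$ and $K$ is simply connected.
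\end{enumerate}
\end{proposition}

\begin{proof}
Let $\phi_s$, $s\le t$, be smooth with $\partial_s\phi=\gamma b\phi$ on $K$, $\tau\phi=0$ on $\partial K$, $\mu(\phi_0)=0$ and $\|\phi_0\|=1$. Put $u_s=P_s\phi_0$. By \eqref{eq:A} and \eqref{eq:form}, we have $\|\phi_s\|=1$ and
\[
\frac{d}{ds}\int_Ku_s\phi_s\,d\mu=-\int_K\langle\nabla u_s,\nabla\phi_s\rangle\,d\mu .
\]
Since $\int_0^t\|\nabla u_s\|^2ds\le\frac12$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:test}
\int_0^t\|\nabla\phi_s\|^2\,ds<\tfrac12\qquad\text{implies}\qquad\trel(\gamma J)\ge t .
\end{equation}
For (a), take $\phi_s=\phi_0\circ\varphi_{\gamma s}$ with $\phi_0$ supported in the interior, and $t=c/\gamma$. For (b), $\tau=0$ on $\partial K$ forces $h=0$ there by \eqref{eq:balance}. So $\varphi$ preserves $K$, the same $\phi_s$ can be used for all times, and $\|\nabla\phi_s\|\le Ce^{C\gamma s}$.

For (c), normalize $\phi$ and take $\phi_s=\phi$. Suppose that $\nabla\cdot J=0$, so that $bf=0$. In the first case take $\phi=f$, or any $\phi$ if $f$ is constant. In the second take a nonconstant function of $f$ that vanishes near $\partial K$. In the third, $Jw=\nabla\phi\times w$ for some $\phi$, as noted in \cite{WTWZ}. Then $J\nabla\phi=0$, so $b\phi=\tau\phi=0$. If this $\phi$ is constant, then $J=0$ and any function will do.
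\end{proof}

\subsection{The Boundary Layer and the Piecewise Deterministic Limit}

Put $\eps=1/\gamma$, $Y_t=X_{\eps t}$ and $A_t=\gamma L_{\eps t}$. With a new Brownian motion $W$,
\begin{equation}\label{eq:Y}
dY_t=(b-\eps\nabla f)(Y_t)\,dt+\sqrt{2\eps}\,dW_t+(\tau-\eps\n)(Y_t)\,dA_t .
\end{equation}

\begin{definition}[Limit Process]
The process $Z$ follows $\varphi$ in the interior of $K$. On reaching $y\in\partial K$, it jumps at once to $\psi_\alpha(y)$, where $\alpha$ is drawn from
\begin{equation}\label{eq:slide}
\Prob(\alpha>a)=\exp\Big(-\int_0^ah^+(\psi_uy)\,du\Big).
\end{equation}
We call this jump a \emph{slide} of length $\alpha$.
\end{definition}

If $\nabla\cdot J=0$, then $h=\tau f$. In that case a slide stops when the total ascent of $f$ along it exceeds a standard exponential variable. Let $\nin=h^+\mub$ and $\nout=h^-\mub$.

\begin{lemma}[Flux Balance]\label{lem:flux}
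Suppose that Assumption~\ref{as:trap} holds.
\begin{enumerate}[label=(\alph*)]
\item The set $\Greg$ has full $\nin$-measure, and $S$ sends $\nin$ to $\nout$. The map $(y,t)\mapsto\varphi_t(y)$ sends $\nin(dy)\,dt$ on $\{0<t<\theta(y)\}$ to $\mu$.
\item The slide from $\nout$-almost every point has finite length almost surely, and its kernel sends $\nout$ to $\nin$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Boundary Layer]\label{lem:layer}
Fix $R,a_0>0$. Let $\zeta=\inf\{t:r(Y_t)=R\eps\}$ and $k_R(x)=1/\int_0^Re^{-xu}du$. The following hold under $\Prob_y$ as $\eps\to0$, uniformly in $y\in\partial K$ and $a\in[0,a_0]$, with constants that may depend on $R$ and $a_0$.
\begin{enumerate}[label=(\alph*)]
\item Outside an event of probability $O(\eps)$, we have $\zeta\le\sqrt\eps$, and $|Y_t-\psi_{A_t}(y)|\le C\sqrt\eps$ whenever $t\le\zeta$ and $A_t\le a_0+1$.
\item $\Prob_y(A_\zeta\ge a)=\exp\big(-\int_0^ak_R(h(\psi_uy))\,du\big)+o(1)$.
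\item $\Prob_y(a\le A_\zeta\le a+\sqrt\eps)\ge c\sqrt\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Crossing a Chord]\label{lem:chord}
Suppose that Assumption~\ref{as:trap} holds. Let $z$ range over a compact subset of $\Greg$, and let $\eta$ be the hitting time of $\partial K$ by $Y$. Suppose that $r(x)=R\eps>0$, that $M\ge1$, and that $|x-z|+M\sqrt\eps\le c$. Then, with $\Prob_x$-probability at least $1-e^{-Rh(z)/2}-C/M$,
\[
|\eta-\theta(z)|+\sup_{t\le\eta}|Y_t-\varphi_t(z)|\le C\big(|x-z|+M\sqrt\eps\big).
\]
The constants do not depend on $R$ or $M$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:flux}--\ref{app:chord}.

\begin{theorem}[Piecewise Deterministic Limit]\label{thm:limit}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:trap} hold. For $\mu$-almost every starting point, $Z$ is defined for all time, and for every $T>0$ the process $(X_{t/\gamma})_{t\le T}$ converges in law to $(Z_t)_{t\le T}$ in $L^1([0,T];\R^d)$ as $\gamma\to\infty$.
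\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flux}, the successive exit points of $Z$ form a stationary chain when the first has law proportional to $\nout$. Almost surely, all its slides end in $\Greg$, and the sum of the chord times diverges by Poincar\'e recurrence. Under $\mu$, the first exit point has a density with respect to $\nout$. So the same properties hold from $\mu$-almost every $x$. Fix such an $x$. Its first exit is transversal, so up to that exit $Y$ converges uniformly to $Z$ in probability.

Define $Z^R$ like $Z$, with $k_R(h)$ in place of $h^+$ in \eqref{eq:slide}. Kill it at the endpoint $z$ of each slide, with probability $e^{-Rh(z)/2}$ if $z\in\Greg$ and with probability $1$ otherwise. Let $E_N$ be the event that it reaches time $T$ alive after at most $N$ slides. Apply Lemma~\ref{lem:layer}(a,b) and Lemma~\ref{lem:chord}, with $M=\eps^{-1/4}$, in turn. The strong Markov property and Fatou's lemma give
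\[
\liminf_{\eps\to0}\E_xH(Y)\ge\E_x[H(Z^R);E_N]
\]
for every bounded continuous $H\ge0$ on $L^1([0,T];\R^d)$. The right side is a finite sum of integrals over slide lengths. As $R\to\infty$, we have $k_R(h)\to h^+$ boundedly, and the killing probability on $\Greg$ tends to $0$. Using Fatou's lemma again and then letting $N\to\infty$, we obtain $\liminf_{\eps\to0}\E_xH(Y)\ge\E_xH(Z)$. The same bound for $\sup H-H$ completes the proof.
\end{proof}

\subsection{Linear Acceleration}

In Lemmas~\ref{lem:hit}--\ref{lem:minor} we suppose that Assumptions~\ref{as:reg}--\ref{as:bracket} hold. Let $\Gamma'=\{z\in\Greg:S(z)\in U\}$. This open set differs from $\Greg$ by finitely many points. For $y\in U$ and $\ba\in(0,\infty)^N$, put
\[
z_1=\psi_{a_1}(y),\qquad z_{k+1}=\psi_{a_{k+1}}(S(z_k)),\qquad t_N=\theta(z_1)+\dots+\theta(z_{N-1}).
\]
We call $\ba$ a \textit{path} from $y$ if $z_1,\dots,z_{N-1}\in\Gamma'$. This is an open condition on $(y,\ba)$, and paths stay in $U$. Let $\calR$ be the set of triples $(y,z_N,t_N)$ given by paths at which the map $\ba\mapsto(z_N,t_N)\in\partial K\times\R$ has rank $d$. By the implicit function theorem, $\calR$ is open.

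\begin{lemma}[Leaving the Exceptional Set]\label{lem:hit}
There are a compact set $Q\subset U$ and a time $T_1$ such that $\inf_{x\in K}\Prob_x(Y\text{ hits }Q\text{ by time }T_1)\to1$ as $\eps\to0$.
\end{lemma}

\begin{lemma}[Controllability]\label{lem:control}
There is $z_0\in\Greg$ with the following property. For every compact $Q\subset U$ there is $T_0$ such that $(y,z_0,t)\in\calR$ for all $y\in Q$ and $t\ge T_0$.
\end{lemma}

\begin{lemma}[Minorization]\label{lem:minor}
Let $(y_0,z_0,t_0)\in\calR$ with $z_0\in\Greg$, and let $0<s<\theta(z_0)$. There are $c>0$ and a ball $B$ centered at $\varphi_s(z_0)$ such that
\[
\Prob_y(Y_t\in dx)\ge c\,\mathbf 1_B(x)\,dx
\]
for all small $\eps$ and all $(y,t)$ in a fixed neighborhood of $(y_0,t_0+s)$ in $\partial K\times\R$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:hit}--\ref{app:minor}. We can now state the main results.

\begin{theorem}[Linear Acceleration]\label{thm:main}
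Under Assumptions~\ref{as:reg}--\ref{as:bracket}, the field $J$ accelerates linearly. Both $\tmix(\gamma J)$ and $\trel(\gamma J)$ lie between $c/\gamma$ and $C/\gamma$ for all large $\gamma$.
\end{theorem}

\begin{proof}
Take $Q,T_1$ from Lemma~\ref{lem:hit} and $z_0,T_0$ from Lemma~\ref{lem:control}. Put $s=\theta(z_0)/2$ and $T=T_0+T_1+s$. Cover $Q\times[T_0+s,T]$ by finitely many of the neighborhoods in Lemma~\ref{lem:minor}. The corresponding balls have the same center. Hence one ball $B$ and one constant $c$ serve for all $(y,t)\in Q\times[T_0+s,T]$ and all small $\eps$.

From any $x\in K$, the process hits $Q$ by time $T_1$ with probability at least $1/2$. The time remaining until $T$ then lies in $[T_0+s,T]$. By the strong Markov property,
\[
\Prob_x(Y_T\in dx')\ge\frac c2\,\mathbf 1_B(x')\,dx',\qquad x\in K .
\]
Doeblin's theorem gives $\TV(\Prob_x(Y_t\in\cdot),\mu)\le(1-c|B|/2)^{\lfloor t/T\rfloor}$. Since $X_t=Y_{\gamma t}$, this is \eqref{eq:goal}. The two-sided bounds follow from Proposition~\ref{prop:lower}(a) and $\trel\le3\tmix$.
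\end{proof}

\begin{theorem}[Which Targets Can Be Accelerated]\label{thm:design}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $K$ be a convex body whose boundary is smooth and has positive principal curvatures. Let $f$ be smooth and strongly convex on $\R^d$, with minimizer $x_*\notin\partial K$. If $x_*\notin K$ and $d\ne3$, then some divergence-free field accelerates linearly. Otherwise every divergence-free field saturates.
\item Let $\Phi$ be a diffeomorphism of $K$ onto the closed unit ball, and let $\Psi$ be as in \eqref{eq:Psi}. For every smooth $f$, the field $J=e^f\Phi^\sharp\Psi$ accelerates linearly.
\item Let $K$ be the unit ball and $f(x)=\langle v,x\rangle$. A constant $J$ accelerates linearly if \eqref{eq:Kalman} holds, and saturates otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements follow from Theorem~\ref{thm:main} and Propositions~\ref{prop:ball} and~\ref{prop:convex}. In the remaining cases of (a), either $d=3$ or $\min_Kf<\min_{\partial K}f$, so Proposition~\ref{prop:lower}(c) applies.

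If \eqref{eq:Kalman} fails, let $\Pi\ne0$ be the orthogonal projection onto the orthogonal complement of the span in \eqref{eq:Kalman}. Then $\Pi$ commutes with $J$ and annihilates $b=-Jv$. Hence $\phi(x)=|\Pi x|^2$ satisfies $b\phi=0$ on $K$ and $\tau\phi=0$ on $\partial K$, and $J$ saturates.
\end{proof}

A constant $J$ in odd dimension always saturates: take $\phi(x)=\langle k,x\rangle$ with $0\neq k\in\ker J$. The experiments of \cite{WTWZ}, in which constant matrices did worse than state-dependent ones, have $d=3$ or $d=9$. They are therefore consistent with Theorem~\ref{thm:design}.

\subsection{Variance Reduction and Large Deviations}

As in \cite{WTWZ}, let $\sigma^2_{g,\gamma J}=2\int_0^\infty\mathrm{Cov}_\mu(g(X_0),g(X_t))\,dt$ be the asymptotic variance. Let
\[
I_{\gamma J}(\nu)=\sup_{g\in C(K)}\{\nu(g)-\lambda(g)\},\qquad \lambda(g)=\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\E_x\,e^{\int_0^tg(X_s)ds},
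\]
be the Donsker--Varadhan rate function of the empirical measure.

\begin{corollary}
If $J$ accelerates linearly, then for $\gamma\ge\gamma_0$ we have $\|P_t-\mu\|_{L^2\to L^2}\le Ce^{-c\gamma t}$, and
\[
\sigma^2_{g,\gamma J}\le\frac C\gamma\,\mathrm{Var}_\mu(g),\qquad I_{\gamma J}(\nu)\ge c\gamma\,\TV(\nu,\mu)^2
\]
for all $g\in L^2(\mu)$ and all probability measures $\nu$ on $K$.
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:goal} by interpolation, and the second follows by integrating the first. For the third we argue as in \cite{GO}. Let $g\in C(K)$ and $u=\int_0^\infty P_t(g-\mu(g))\,dt$, so that $\|u\|_\infty\le C\|g\|_\infty/\gamma$. The martingale $u(X_t)-u(X_0)+\int_0^t(g(X_s)-\mu(g))\,ds$ has increments bounded by $C\|g\|_\infty/\gamma$ over intervals of length $1/\gamma$. Hoeffding's lemma gives $\lambda(g)\le\mu(g)+C\|g\|_\infty^2/\gamma$. Optimizing over $g$ gives the claim.
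\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

We showed that a fixed smooth field run at strength $\gamma$ can make SRNLD mix in the optimal time $1/\gamma$, and that oblique reflection is necessary for this. For divergence-free fields the interior drift conserves $f$, so fast transport between the level sets of $f$ must take place at the boundary. This is why an active constraint helps.

The results concern continuous time and a fixed target. The constants come from compactness arguments, and we have not estimated their dependence on $d$ or $f$. A large $\gamma$ also forces a small step size, so we make no claim about the iteration complexity of an Euler scheme. Theorem~\ref{thm:limit} suggests simulating $Z$ directly instead, since it involves no large parameter. Dimension-explicit bounds for $Z$, domains with corners, and the borderline case $x_*\in\partial K$ remain open.

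\appendix

\section{Summary of Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$b,\ \varphi_t$ & Interior field $\nabla\cdot J-J\nabla f$ and its flow\\
$\tau,\ \psi_a$ & Boundary field $-J\n$ and its flow\\
$r,\ h$ & Distance to $\partial K$ (near $\partial K$) and inward speed $br$\\
$S,\ \theta$ & Endpoint and duration of a chord\\
$\Gin,\ \Gout,\ \Greg$ & Inflow set, outflow set, and inflow points with transversal exit\\
$G,\ \hat G$ & Sets where the spatial and space-time bracket conditions hold\\
$F,\ U$ & Exceptional set and its complement in $\partial K$\\
$\mub,\ \nin,\ \nout$ & Weighted surface measure and the two flux measures\\
$\eps,\ Y,\ A$ & $1/\gamma$, the rescaled process, and its local time\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:flux}}\label{app:flux}

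(a) The map $(y,t)\mapsto\varphi_t(y)$ on $\partial K\times\R$ is singular exactly where $h(y)=0$. By Sard's theorem, the orbits that are tangent to $\partial K$ somewhere fill a null set. By Assumption~\ref{as:trap}, every other interior point lies on exactly one chord, and that chord starts in $\Greg$. Since $\nabla\cdot(\rho b)=0$, the map pulls $\mu$ back to $|h|\,d\mub\,dt$. Parametrizing the chords from either end gives all the assertions.

(b) We use the Jacobian stated after \eqref{eq:balance}. The image of $\nout$ under the finite slides has the following density with respect to $\mub$:
\[
h^+(z)\int_0^\infty h^-(\psi_{-a}z)\,e^{-\int_0^ah^-(\psi_{-u}z)du}\,da
=h^+(z)\Big(1-e^{-\int_0^\infty h^-(\psi_{-u}z)du}\Big).
\]
We claim that the last integral is infinite for almost every $z\in\Gin$. Otherwise there are $M$ and a set $E$ of positive measure on which it is at most $M$ and $h\ge1/M$. For $E'\subset E$,
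\[
\mub(\partial K)\ge\mub(\psi_{-a}E')\ge e^{-M}\int_{E'}e^{\int_0^ah^+(\psi_{-u}z)du}\,\mub(dz).
\]
Thus $u\mapsto h(\psi_{-u}z)$ is integrable for almost every $z\in E$. Being Lipschitz, it tends to $0$. Choose $E'\subset E$ of positive measure and $a_1>0$ such that $h(\psi_{-u}z)<1/M$ for $z\in E'$ and $u\ge a_1$. The sets $\psi_{-ka_1}E'$, $k\geq0$, are disjoint, and each has measure at least $e^{-M}\mub(E')$. This is impossible, so the claim holds and the image is $\nin$.

By \eqref{eq:balance} with $u=1$, the measures $\nin$ and $\nout$ have the same mass. Hence almost every slide is finite. \qed

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Put $D_t=r(Y_t)/\eps$ and $h_\eps=h+\eps\calL_0r$, and fix $M>\sup_{\eps\le1}\sup_K|h_\eps|$. Up to time $\zeta$,
\begin{equation}\label{eq:D}
dD_t=\eps^{-1}h_\eps(Y_t)\,dt+\sqrt{2/\eps}\,dB_t+dA_t,
\end{equation}
where $B$ is a Brownian motion. Let $\alpha_a=\inf\{t:A_t=a\}$. When $Y_0\in\partial K$ and $\alpha_a<\infty$, we have $D_{\alpha_a}=0$. So $\{A_\zeta\ge a\}=\{\alpha_a<\zeta\}$.

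(a) The function $g(x)=e^{Mx}-Mx$ has $g'(0)=0$, $g'\ge0$ on $[0,\infty)$, and $g''-Mg'=M^2$. It\^o's formula gives $\E\zeta\le\eps g(R)/M^2$ from every point of the layer $\{r\le R\eps\}$. By the Markov property, $\E\zeta^2\le C\eps^2$. So outside an event of probability $O(\eps)$ we have $\zeta\le\sqrt\eps$ and $\sup_{t\le\sqrt\eps}|W_t|\le1$. In that case \eqref{eq:Y} gives
\[
Y_t=y+\int_0^t\tau(Y_s)\,dA_s+O(\sqrt\eps)
\]
as long as $t\le\zeta$ and $A_t\le a_0+1$. Gronwall's inequality with respect to $dA$ proves (a).

(b) Write $h_u=h(\psi_uy)$ and define
\[
g(x,u)=\exp\Big(\int_0^uk_R(h_{u'})\,du'\Big)\Big(1-k_R(h_u)\int_0^xe^{-h_ux'}dx'\Big).
\]
Then $g(R,u)=0$, $g_{xx}+h_ug_x=0$, and $g_x(0,u)+g_u(0,u)=0$. By \eqref{eq:D} and It\^o's formula for $g(D_t,A_t)$,
\[
g(0,a)\,\Prob_y(\alpha_a<\zeta)=1+\frac1\eps\,\E_y\int_0^{\zeta\wedge\alpha_a}\big(h_\eps(Y_t)-h_{A_t}\big)\,g_x(D_t,A_t)\,dt .
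\]
The supremum of the integrand tends to $0$ in $L^2$ by (a), and $\zeta/\eps$ is bounded in $L^2$. So the last term is $o(1)$.

(c) Let $g(x)=(e^{Mx}-1)/M$. Then $g(D_t)-A_t$ is a submartingale up to time $\zeta$. Stopping it at $\zeta\wedge\alpha_{\sqrt\eps}$ gives, for every $y'\in\partial K$,
\[
g(R)\,\Prob_{y'}(A_\zeta<\sqrt\eps)\ge\sqrt\eps\,\Prob_{y'}(A_\zeta\ge\sqrt\eps).
\]
Hence $\Prob_{y'}(A_\zeta<\sqrt\eps)\ge c\sqrt\eps$. By (b), $\Prob_y(\alpha_a<\zeta)\ge c$. The strong Markov property at $\alpha_a$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:chord}}\label{app:chord}

Let $\tilde Y$ solve \eqref{eq:Y} without the boundary term. It agrees with $Y$ up to time $\eta$. Put $\delta=|x-z|+M\sqrt\eps$ and $T=1+\sup\theta$. The event $\{\sup_{t\le T}|W_t|\le M\}$ has probability at least $1-C/M$. On it, Gronwall's inequality gives $|\tilde Y_t-\varphi_t(z)|\le C\delta$ for $t\le T$.

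If $\delta$ is small, then on this event $\tilde Y$ stays, up to a fixed time $t_0>0$, in a ball around $z$ where $|\nabla r|=1$ and $h_\eps\ge h(z)/2$. In that ball, $\exp(-h(z)r(\tilde Y_t)/(2\eps))$ is a supermartingale. So the probability of reaching $\partial K$ before leaving the ball is at most $e^{-Rh(z)/2}$.

Since the exit is transversal, $r(\varphi_tz)\ge c(\theta(z)-t)$ on $[t_0,\theta(z)]$, and $r(\varphi_tz)\le-c(t-\theta(z))$ for a fixed time after $\theta(z)$. Hence $\eta>t_0$ implies $|\eta-\theta(z)|\le C\delta$ on the event above. \qed

\subsection{Proof of Lemma~\ref{lem:hit}}\label{app:hit}

\textit{Step 1: adapting $\ell$ to $F$.} We arrange that $b\ell\ge c_0>0$ on $K$ and that $\ell-\beta h$ is locally constant near $F$, for some smooth $\beta\ge0$ on $K$.

Suppose that $y\in F$ has $h(y)=0$ and $bh(y)>0$. Replace $\ell$ by $\ell+\chi\cdot(h+\ell(y)-\ell)$. Here $0\le\chi\le1$ is a logarithmic cutoff: it equals $1$ near $y$, has small support, and makes $|x-y||\nabla\chi(x)|$ uniformly small. The derivative of the new function along $b$ is
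\[
(1-\chi)\,b\ell+\chi\,bh+O(|x-y||\nabla\chi|)>0 .
\]
Take $\beta=1$ near such points. Near the points of $F$ where $h<0$, take $\beta=(1+\max_K\ell-\ell)/|h|$.

Choose a smooth $k\ge0$ on $\partial K$, with compact support $Q\subset U$, such that $k\ge-\tau(\ell-\beta h)$.

\smallskip
\textit{Step 2: a weighted energy estimate.} Put $\delta=\eps^{2/3}$, $\lambda=\eps^{-1/4}$ and $\ell_\eps=\ell-\beta he^{-r/\delta}$. Then $\ell_\eps$ is bounded uniformly in $\eps$, and $k+\tau\ell_\eps\ge0$ on $\partial K$. Since $br=h$,
\begin{equation}\label{eq:weight}
b\ell_\eps\ge c_0-Ce^{-r/\delta}+\delta^{-1}\beta h^2e^{-r/\delta},\qquad
|\nabla\ell_\eps|^2\le C+C\delta^{-2}\beta h^2e^{-r/\delta}.
\end{equation}
The function $v_t(x)=\E_x\exp(-\lambda\int_0^tk(Y_s)\,dA_s)$ bounds from above the probability of avoiding $Q$ up to time $t$. It solves $\partial_tv=(\eps\calL_0+b)v$, with $\eps\partial_{\n}v=\tau v-\lambda kv$ on $\partial K$. For $w=e^{\lambda\ell_\eps}v$, integration by parts and $\calA(w,w)=0$ give
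\[
\frac12\frac{d}{dt}\|w\|^2=-\eps\|\nabla w\|^2+\int_K\big(\eps\lambda^2|\nabla\ell_\eps|^2-\lambda\,b\ell_\eps\big)w^2\,d\mu-\lambda\int_{\partial K}(k+\tau\ell_\eps)\,w^2\,d\mub .
\]
Since $\eps\lambda/\delta\to0$, the bounds \eqref{eq:weight} show that for small $\eps$ the right side is at most
\[
-\eps\|\nabla w\|^2-\lambda(c_0-o(1))\|w\|^2+C\lambda\int_Ke^{-r/\delta}w^2\,d\mu .
\]
By the trace inequality on the level sets of $r$ near $\partial K$, the last integral is at most $C\delta\|w\|(\|w\|+\|\nabla w\|)$. Since $\lambda\delta^2/\eps\to0$, Young's inequality gives $\frac{d}{dt}\|w\|^2\le-c_0\lambda\|w\|^2$. Hence
\[
\|v_T\|\le\exp\big(2\lambda\|\ell_\eps\|_\infty-c_0\lambda T/2\big)\le e^{-\lambda}
\]
for some $T$ independent of $\eps$.

\smallskip
\textit{Step 3: all starting points.} Time $1$ for $Y$ is time $\eps$ for $X$. By \eqref{eq:Nash}, the probability of avoiding $Q$ up to time $T_1=T+1$ is at most $\E_xv_T(Y_1)\le C\eps^{-d/4}\exp(-\eps^{-1/4})$, which tends to $0$. \qed

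\subsection{Proof of Lemma~\ref{lem:control}}\label{app:control}

At the finitely many points of $G\setminus\Gamma'$ we have $\tau^*=0$, and hence $\tau\ne0$. So every forward orbit of $\tau$ in $U$ meets $G\cap\Gamma'$.

For $y\in U$, consider the paths from $y$ at which $\ba\mapsto z_N$ has rank $d-1$. Let $O(y)$ consist of their endpoints $z_N$, together with the points $S(z_N)$ when $z_N\in\Gamma'$. Call an open set $O\subset U$ \textit{absorbing} if $\psi_a(O)\subset O$ for $a\ge0$ and $S(O\cap\Gamma')\subset O$. The set $O(y)$ is open and absorbing. Moreover, $z\in O(y)$ implies $z\in O(y')$ for all $y'$ near $y$.

\smallskip
\textit{Step 1: $O(y)$ is nonempty.} Choose a path from $y$ at which $\ba\mapsto z_N$ has the largest possible rank $m$. Prolonging the last slide does not change the rank, so we may assume that $z_N\in G\cap\Gamma'$. By maximality the rank is locally constant. Hence the endpoints of nearby paths form an $m$-dimensional submanifold $\Sigma\subset G\cap\Gamma'$.

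Differentiating in $a_N$ shows that $\tau$ is tangent to $\Sigma$. Now append a chord and a slide of length $a$ to a nearby path ending at $z\in\Sigma$. The derivative of the new endpoint has range $D(\psi_a\circ S)(T_z\Sigma+\R\tau^*(z))$. By maximality, $\tau^*$ is tangent to $\Sigma$ as well. So all the brackets are tangent to $\Sigma$, and $m=d-1$.

\smallskip
\textit{Step 2: a nonempty absorbing set $O$ is dense.} The function $m(a)=\mub(\psi_aO)$ is nonincreasing. By \eqref{eq:balance} and Lemma~\ref{lem:flux}(a), $m'(0)=\nout(O)-\nin(O)\ge0$. Therefore $m'(0)=0$, and $(O\cap\Gout)\setminus S(O\cap\Gamma')$ is a null set. Also,
\[
\mub(O\setminus\psi_aO)=\sum_{j<n}\mub\big(\psi_{ja/n}(O\setminus\psi_{a/n}O)\big)\le ne^{Ca}\big(m(0)-m(a/n)\big)\longrightarrow0\qquad(n\to\infty).
\]
Let $O'=U\setminus\overline O$. By injectivity, the open sets $\psi_a(O')$ and $S(O'\cap\Gamma')$ meet $O$ in null sets. They are therefore disjoint from $\overline O$, so $O'$ is absorbing.

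Suppose that $O'\ne\emptyset$. Since $U$ is connected, some $y\in U$ lies in both $\overline O$ and $\overline{O'}$. Take $z\in O(y)$. Then $z\in O(y')$ for some $y'\in O$ and for some $y'\in O'$. This gives $z\in O\cap O'$, a contradiction. In particular, every $O(y)$ is dense.

\smallskip
\textit{Step 3: full rank in space-time.} Choose a path from $y$ at which $\ba\mapsto(z_N,t_N)$ has the largest possible rank. By Step 2 we can continue it so that it ends in $\hat G\cap\Gamma'$. This composes the map with a local diffeomorphism of $\partial K\times\R$ and adds variables, so it does not lower the rank. The argument of Step 1, applied to $\hat S$, $\hat\tau$ and $\hat\tau^*$, shows that the rank is $d$.

\smallskip
\textit{Step 4: a common endpoint and time.} By Step 3, fix $(y_0,z_0,t_0)\in\calR$ with $y_0\in\Gin$ and $z_0\in\hat G$. Then $(y',z_0,t_0)\in\calR$ for all $y'$ near $y_0$. By Step 2, every $y\in U$ has a path ending at such a $y'$. We concatenate the two paths by merging the last slide of the first with the first slide of the second. The result has rank $d$, so $(y,z_0,t_y)\in\calR$ for some $t_y$.

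In particular, $\{t:(z_0,z_0,t)\in\calR\}$ is nonempty, open and closed under addition. It therefore contains all large $t$. Since $\calR$ is open and $Q$ is compact, finitely many values of $t_y$ suffice for $y\in Q$. One more concatenation proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:minor}}\label{app:minor}

Let $\ba^0\in(0,\infty)^N$ be a path of rank $d$ that gives $(y_0,z_0,t_0)$. Let $\ba$ range over a small closed cube $\mathcal C$ centered at $\ba^0$, and let $(y,t)$ be close to $(y_0,t_0+s)$. The points $z_1,\dots,z_N$ then stay in a compact subset of $\Greg$. Put $x(\ba)=\varphi_{t-t_N}(z_N)$. Since $h(z_0)\ne0$, this map is a submersion. Hence there are a ball $B$ centered at $\varphi_s(z_0)$ and a neighborhood of $(y_0,t_0+s)$ on which, for small $\eps$,
\begin{equation}\label{eq:submersion}
\big|\{\ba\in\mathcal C:|x(\ba)-x|\le\sqrt\eps\}\big|\ge c\,\eps^{d/2},\qquad x\in B .
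\end{equation}

Set $\eta_0=0$. Let $\zeta_k$ be the first time after $\eta_{k-1}$ at which $r(Y)=\eps$, and let $\eta_k$ be the first time after $\zeta_k$ at which $Y\in\partial K$. These times do not depend on $\ba$. Define
\[
E_{\ba}=\big\{a_k\le A_{\zeta_k}-A_{\eta_{k-1}}\le a_k+\sqrt\eps\ \text{ for }k=1,\dots,N\big\}.
\]
We claim that
\begin{equation}\label{eq:local}
\Prob_y(E_{\ba},\ Y_t\in dx)\ge c\,\eps^{(N-d)/2}\,\mathbf 1\{|x-x(\ba)|\le\sqrt\eps\}\,dx .
\end{equation}

Suppose that $(Y_{\eta_{k-1}},\eta_{k-1})$ is within $M_k\sqrt\eps$ of the position and time at which the path $\ba$ begins its $k$th slide. Apply Lemma~\ref{lem:layer}(a,c) with $R=1$. With conditional probability at least $c\sqrt\eps-O(\eps)$, the $k$th condition in $E_{\ba}$ holds, $\zeta_k-\eta_{k-1}\le\sqrt\eps$, and $|Y_{\zeta_k}-z_k|\le C(1+M_k)\sqrt\eps$. Next apply Lemma~\ref{lem:chord} with $R=1$ and a large fixed $M$. With conditional probability at least $c$, the process follows the chord from $z_k$, with errors at most $M_{k+1}\sqrt\eps$ in position and time. By induction on $k$, the event
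\[
E_{\ba}\cap\{\zeta_N\le t-s/2\}\cap\big\{|Y_{t-s/2}-\varphi_{-s/2}(x(\ba))|\le M'\sqrt\eps\big\}
\]
has probability at least $c\,\eps^{N/2}$, for some $M'$ independent of $\eps$. This event is determined by time $t-s/2$.

For $0\le u\le s/2$, put $V_u=\eps^{-1/2}\big(Y_{t-s/2+u}-\varphi_{u-s/2}(x(\ba))\big)$. While $|V|\le M'+2$, the process $Y$ is in the interior of $K$, and $V$ is $\sqrt2$ times a Brownian motion plus a drift bounded uniformly in $\eps$. Kill $V$ when it leaves this ball. By Aronson's interior lower bound \cite{Aronson}, its transition density at time $s/2$ from $\{|V|\le M'\}$ to $\{|V|\le1\}$ is bounded below by a positive constant that depends only on $d,s,M'$ and the bound on the drift. Rescaling gives \eqref{eq:local}.

For every sample path, $\int_{\mathcal C}\mathbf 1_{E_{\ba}}\,d\ba\le\eps^{N/2}$. Integrating \eqref{eq:local} over $\ba$ and using \eqref{eq:submersion}, we obtain
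\[
\eps^{N/2}\,\Prob_y(Y_t\in dx)\ge c\,\eps^{(N-d)/2}\,\eps^{d/2}\,\mathbf 1_B(x)\,dx .
\]
The powers of $\eps$ cancel, and the lemma follows. \qed

\section{Verification of the Constructions}\label{app:construction}

By a change of variables, the Piola transform preserves the form $\int\langle\nabla v,J\nabla u\rangle\,dx$, and it still does so after weighting by a function carried along by $\Phi$. By \eqref{eq:A}, it therefore preserves the condition $\nabla\cdot J=0$, and $\Phi$ carries the fields $b$ and $\tau$ to positive multiples of the corresponding fields on the image. The sets $G,\hat G,F$ do not change when $\tau$ is multiplied by a positive function.

\subsection{Proof of Proposition~\ref{prop:ball}}

In case (b), push $e^{-f}dx$ forward by $\Phi$ and write the result as $e^{-f'}dx$. Then $\Phi$ carries $b$ exactly to the interior field of the pair $(f',e^{f'}\Psi)$. So we may assume that $K$ is the unit ball and $J=e^f\Psi$. Note that $\nabla\cdot\Psi=\frac{d-1}{d}e_1$. In case (a), rotate so that $-Jv$ is a positive multiple of $e_1$.

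In both cases, $b$ is a positive multiple of $e_1$, and $\tau$ is a positive multiple of
\[
\tau_0(y)=-J_0y-\kappa(e_1-y_1y),
\]
where $e_1$ is a cyclic vector of $J_0$. In case (a), $\kappa=0$ and $J_0=J$ is invertible. In case (b), $\kappa=1/d$ and $J_0=\Jtri$. Assumption~\ref{as:trap} holds with $\ell=x_1$. We have $\Greg=\Gin=\{y_1<0\}$, and $S$ is the reflection $\iota$ that changes the sign of the coordinate $y_1$.

\smallskip
\textit{Step 1: spatial brackets.} Equip $\R^{1+d}$ with the Lorentz form $q(\xi,\xi)=-\xi_0^2+|\xi'|^2$, where $\xi=(\xi_0,\xi')$ and $\xi'=(\xi_1,\dots,\xi_d)$. Identify $y\in\partial K$ with the null ray through $(1,y)$. Then $\tau_0$ is induced by the $q$-skew map
\[
M\xi=(-\kappa\xi_1,\ -J_0\xi'-\kappa\xi_0e_1),
\]
and its pull-back under $\iota$ is induced by $\iota M\iota$. Write $u\wedge w$ for the map $\xi\mapsto q(w,\xi)u-q(u,\xi)w$, and put $M'=(M+\iota M\iota)/2$. For $u,w\perp e_1$,
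\[
M-\iota M\iota=2\,(Me_1)\wedge e_1,\qquad [M',u\wedge e_1]=(M'u)\wedge e_1,\qquad [u\wedge e_1,w\wedge e_1]=-u\wedge w .
\]
Hence the Lie algebra generated by $M$ and $\iota M\iota$ contains $u\wedge w$ for all $u,w\in V$, where $V$ is the smallest $M$-invariant subspace containing $e_1$.

The $q$-orthogonal complement $V^\perp$ is the largest $M$-invariant subspace of $\{\xi_1=0\}$. The map $M$ sends it into $V^\perp\cap\{\xi_0=0\}$. That space is $J_0$-invariant and orthogonal to the cyclic vector $e_1$, so it is zero. Thus $V^\perp\subset\ker M$. In case (a), $\ker M=\R e_0$. In case (b), $M\xi=0$ gives $\xi_i=0$ for odd $i$ and $\xi_i=-\xi_0/d$ for even $i\ge2$. In both cases $V^\perp$ is zero or a timelike line. So $V$ is the whole space or a spacelike hyperplane.

Let $\xi\neq0$ be a null vector. Choose $w\in V$ with $q(w,\xi)=1$. Then $(u\wedge w)\xi=u$ for all $u\in V\cap\xi^\perp$. This space maps onto $\xi^\perp/\R\xi$, which is the tangent space of the sphere. So the brackets span at every point of the sphere, and $G=\Gin$.

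\smallskip
\textit{Step 2: the set $F$.} Let $y(a)$ be an orbit of $\tau_0$ with $y_1(a)\ge0$ for all $a\ge0$. If $\int_0^\infty y_1\,da<\infty$, then $y_1(a)\to0$. An $\omega$-limit point would then have its whole orbit in $\{y_1=0\}$, which gives a nonzero null vector in $V^\perp$. This is impossible, so $\int_0^\infty y_1\,da=\infty$.

In case (a), $\int_0^ay\,du=J_0^{-1}(y(0)-y(a))$ is bounded, so $F=\emptyset$. In case (b), the null vector $e^{aM}(1,y(0))$ has zeroth coordinate $\exp(-\kappa\int_0^ay_1\,du)$, so it tends to $0$. The vectors $\xi$ with $e^{aM}\xi\to0$ form a subspace on which $q$ vanishes, and such a subspace has dimension at most $1$. So $F$ has at most one point. That point is fixed and has $y_1>0$, that is, $h<0$. In particular, $U$ is connected.

\smallskip
\textit{Step 3: $\hat G$ is nonempty.} The formula $\theta(y)=\int_{y_1}^{-y_1}|b(s,y_2,\dots,y_d)|^{-1}ds$ extends $\theta$ smoothly to the sphere, with $\theta\circ\iota=-\theta$. So $\hat S$ extends to an involution of $\partial K\times\R$. Let $\mathcal D$ be the distribution spanned by $\hat\tau$, its pull-back under $\hat S$, and their brackets. It is invariant under $\hat S$ and under translations in $t$. By Step 1, it projects onto $T\partial K$.

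Suppose that $\hat G=\emptyset$. Then $\mathcal D$ has rank $d-1$ over $\Gin$, and by symmetry over $\Gout$. The set where it has rank $d$ is open, so the rank is $d-1$ everywhere. Thus $\mathcal D=\ker(dt-\omega)$ for a smooth $1$-form $\omega$ on the sphere. We have $\omega(\tau)=0$, and $\omega$ is closed because $\mathcal D$ is involutive. If $d\ge3$, then $\omega=du$ for some function $u$. If $d=2$, then $\tau$ has no zeros, so $\omega=0$ and we take $u=0$.

Invariance under $\hat S$ gives $d\theta=d(u\circ\iota-u)$. Both $\theta$ and $u\circ\iota-u$ vanish on $\{y_1=0\}$, so they are equal. By Lemma~\ref{lem:flux}(a) and \eqref{eq:balance},
\[
1=\int\theta\,d\nin=\int u\,d\nout-\int u\,d\nin=-\int\tau u\,d\mub=0,
\]
a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

When $\nabla\cdot J=0$, we have $bf=0$ and $h=\tau f$ on $\partial K$. Moreover, $b$ preserves Lebesgue measure, and $\tau$ preserves surface measure by \eqref{eq:balance} with $f=0$. In coordinates $(q,p)\in\R^{d-1}\times\R$, every skew-symmetric $(d-1)\times(d-1)$ field $\Omega(q,p)$ defines a divergence-free field
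\begin{equation}\label{eq:JOmega}
J^\Omega=\begin{pmatrix}\partial_p\Omega&-\nabla_q\cdot\Omega\\(\nabla_q\cdot\Omega)^\top&0\end{pmatrix}.
\end{equation}

The second condition in \eqref{eq:zeros} makes $M$ invertible. So the zeros of $\tau$ are finite in number and persist under perturbation. By compactness of the unit sphere in $T_y\partial K$, the set $\calO$ is open. In a chart centered at a zero, $h(\psi_av)=df(Me^{aM}v)+O(|v|^2)$ for bounded $a$. Hence every forward orbit that starts in a small punctured neighborhood of a zero meets $\Gin$.

\smallskip
\textit{Step 1: finite-order contact.} We show that the following property is dense in $\calO$.
\begin{equation}\label{eq:contact}
\text{If $\tau(y)\ne0$ and $\nabla f(y)$ is not parallel to $\n(y)$, then $(\tau f,\tau^2f,\dots,\tau^df)(y)\ne0$.}
\end{equation}
Fix $J\in\calO$, and let $\mathcal P$ be the space of divergence-free skew-symmetric polynomial fields of degree less than $d$. Consider the map $(y,P)\mapsto(\tau^jf(y))_{j=1}^d$, with $\tau$ computed for $J+P$, on the open subset of $\partial K\times\mathcal P$ where the hypotheses of \eqref{eq:contact} hold. At a zero of this map, $\tau(y)$ is orthogonal to $n_0=\n(y)$ and to $g_0=\nabla f(y)$. So the fields
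\[
P_k(x)=\langle\tau(y),x-y\rangle^{k-1}\,(n_0g_0^\top-g_0n_0^\top),\qquad k=1,\dots,d,
\]
belong to $\mathcal P$. The field $P_k$ vanishes to order $k-1$ at $y$. Therefore the derivative of $\tau^jf(y)$ in the direction $P_k$ is zero for $j<k$, and for $j=k$ it equals
\[
(k-1)!\,|\tau(y)|^{2k-2}\big(|g_0|^2-\langle g_0,n_0\rangle^2\big)\ne0 .
\]
Thus the zero set is a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ is a null set, which proves the density.

\smallskip
\textit{Step 2: two consequences of \eqref{eq:contact}.} First, every nonstationary forward orbit of $\tau$ meets $\Gin$. Otherwise $f$ is nonincreasing along the orbit, and the orbit stays away from the zeros of $\tau$. Then $f$ is constant on its $\omega$-limit set. By \eqref{eq:contact}, $\nabla f=\lambda\n$ on that set for a continuous function $\lambda$, and so $b=\lambda\tau$ there. Hence $\lambda\neq0$, and $\tau\ell=b\ell/\lambda$ has one sign on a compact connected invariant set. This is impossible.

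Second, for almost every $p$, the set $Z_p=(\Gin\setminus\Greg)\cap\{f=p\}$ is covered by countably many smooth images of open subsets of $\R^{d-3}$. To see this, exclude the critical values of $f|_{\partial K}$ and the values of $f$ at the zeros of $\tau$. At the remaining levels, $\{h=0\}$ lies in the union of the hypersurfaces $\{\tau^kf=0,\ \tau^{k+1}f\ne0\}$ of $\partial K$, $1\le k<d$. By Sard's theorem, almost every level meets these in submanifolds of dimension $d-3$. Every point of $Z_p$ is reached from one of these submanifolds by flowing backward to a transversal crossing of $\partial K$, and this is locally a smooth map.

\smallskip
\textit{Step 3: reduction to a flow box.} Let $\calO_m$ be the set of $J\in\calO$ for which every forward orbit starting in the compact set $\{y\in\partial K:|\tau(y)|\ge1/m\}$ meets $\hat G$. This set is open. For $J\in\bigcap_m\calO_m$, the set $\hat G$ is nonempty and $F$ is the zero set of $\tau$. On $F$ we have $h=0$ and $bh=df(Mb)>0$, so Assumption~\ref{as:bracket} holds. By Baire's theorem, it remains to approximate any $J\in\calO$ satisfying \eqref{eq:contact} by elements of $\calO_m$.

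Near a point of $\Gin$, choose coordinates $(w,p)\in D\times I$ on $\partial K$, with $D\subset\R^{d-2}$ a ball, $p=f$ and $\tau w=0$. Fix a smaller concentric ball $D'$. By Step 2 and compactness, there are finitely many such charts with the following property: every forward orbit from $\{|\tau|\ge1/m\}$ contains a whole segment $\{w\}\times I$, with $w\in D'$, in one of them. We may replace the intervals $I$ by disjoint subintervals. The interior flows preserve $f$, so perturbations supported at the levels in different intervals do not interact. It therefore suffices to treat one chart. We seek a small perturbation, vanishing near $\partial K$, after which every segment $\{w\}\times I$ with $w\in D'$ meets $\hat G$.

Extend the chart into $K$ by the time $s\in[0,s_0]$ along $b$. Its Jacobian $\varrho(w,p)>0$ does not depend on $s$. Write $q=(q_0,\dots,q_{d-2})=(s,w)$. Take $\chi\in C_c^\infty(0,s_0)$ with integral $1$, and $\chi_1\in C_c^\infty(D)$ equal to $1$ near $\overline{D'}$. For $0\le k\le d-2$, choose $j\in\{1,2\}\setminus\{k\}$; this is where $d\ge4$ is used. Put
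\[
\Omega_k=\chi(s)\chi_1(w)\,q_j\,(e_ke_j^\top-e_je_k^\top).
\]
Then $\int_0^{s_0}\nabla_q\cdot\Omega_k\,ds=e_k$ for $w$ near $\overline{D'}$. For a small $c\in C_c^\infty(I;\R^{d-1})$, add to $J$ the Piola transform of $J^\Omega$ with $\Omega=\sum_kc_k(p)\Omega_k$. In the box, $b$ becomes $\partial_s+\varrho\sum_kc_k(p)\nabla_q\cdot\Omega_k$.

An orbit that enters the box at $(w,p)$ now leaves it at $(w',p)$ with a delay $\vartheta$, where $(w',\vartheta)=\Theta(w,p,c(p))$ for a smooth map $\Theta$. At $c=0$ we have $\partial_{c_k}(-\vartheta,w')=\varrho e_k$. So $\partial_c\Theta$ is invertible for $w$ near $\overline{D'}$ and small $|c|$. The new map $\hat S$ is the old one composed with the diffeomorphism $\Xi(w,p,t)=(w',p,t+\vartheta)$.

\smallskip
\textit{Step 4: brackets.} Work near a point where $(w',p)$ belongs to the unperturbed set $\Greg$, and push the new fields forward by $\Xi$. The field $\hat\tau^*$ becomes the unperturbed one. Since $\tau^*f=h\circ S\ne0$, it is a nonzero multiple of a field $V_+$ with $V_+p=1$ that does not involve $c$. The field $\hat\tau$ becomes a nonzero multiple of $V_-=\partial_p+\partial_p\Theta+\partial_c\Theta\,c'(p)$. Hence
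\[
V_--V_+=B(w',p,c)\,c'+B_0(w',p,c),
\]
where $B=\partial_c\Theta$ is invertible and there is no $\partial_p$ component. By induction,
\[
\operatorname{ad}_{V_+}^{k-1}(V_--V_+)=B\,c^{(k)}+\text{a polynomial in }c',\dots,c^{(k-1)},
\]
with coefficients smooth in $(w',p,c)$ and again no $\partial_p$ component. Let $\Lambda$ be the determinant of these vectors for $k=1,\dots,d-1$. For fixed $(w,p,c)$, it is a nonzero polynomial in $c',\dots,c^{(d-1)}$, since these derivatives can be chosen one after another to produce any given vectors. If $\Lambda\ne0$, then $(w,p)$ belongs to the new set $\hat G$.

\smallskip
\textit{Step 5: counting dimensions.} Fix a level $p\in I$ as in Step 2. Let $\xi=(c,c',\dots,c^{(d-1)})(p)\in\R^n$, where $n=d(d-1)$. Call $(w,\xi)$ bad if $(w',p)\in Z_p$, or if $(w',p)\notin Z_p$ and $\Lambda=0$. The bad pairs are covered by countably many smooth families $\xi=\xi(w,\eta)$ with $\eta\in\R^{n-1}$. For the first alternative, this follows by solving $\Theta$ for $c$ and using Step 2. For the second, at a zero of a nonzero polynomial some partial derivative, possibly of order zero, vanishes and has nonzero gradient. The implicit function theorem applies to that derivative.

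Now take $d-1$ distinct such levels, with jets $\xi_1,\dots,\xi_{d-1}$. The tuples that are all bad for a common $w\in D'$ are covered by countably many smooth images of sets of dimension
\[
(d-2)+(d-1)(n-1)=(d-1)n-1 .
\]
They form a null set in $\R^{(d-1)n}$. Choose arbitrarily small jets outside it, and realize them by a $C^\infty$-small function $c$. Then every segment $\{w\}\times I$ with $w\in D'$ meets $\hat G$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Translate and rotate so that $x_*=0$ and $K\subset\{x_1>0\}$. Since $f$ has positive derivative along rays from $0$, the map
\[
y=\Phi(x)=(f(x),\,x_2/x_1,\dots,x_d/x_1)
\]
is a diffeomorphism of $K$ onto its image. Let $J'$ be a constant skew-symmetric matrix with $J'e_1\ne0$. Then $J=\Phi^\sharp J'$ is divergence-free, and it satisfies Assumption~\ref{as:trap} with $\ell=-\langle J'e_1,\Phi\rangle$.

\smallskip
\textit{The case $d=2$.} Divergence-free fields are constant, so this construction gives every nonzero constant $J$. The field $\tau$ has no zeros. Hence $G=\Greg$, which is nonempty by Lemma~\ref{lem:flux}(a), and $F=\emptyset$.

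Let $y_*\in\partial K$ be the unique minimizer of $f$ on $K$. The second derivative of $f|_{\partial K}$ at $y_*$ is positive, so $h=\tau f$ has a simple zero there. If $y\in\Gin$ is close to $y_*$, its chord lies in $K\cap\{f=f(y)\}$. This set is close to $y_*$ and does not contain it. Hence $y\in\Greg$, and $\theta(y)\to0$ as $y\to y_*$. So $\theta$ is not locally constant on $\Greg$, and $\hat\tau,\hat\tau^*$ are independent at some point. Thus $\hat G\ne\emptyset$.

\smallskip
\textit{The case of even $d\ge4$.} Take $J'$ invertible. Then $\tau$ has no zeros, so $J\in\calO$ and Proposition~\ref{prop:generic} applies.

\smallskip
\textit{The case of odd $d\ge5$.} Again it suffices to show that $\calO\ne\emptyset$. Take $J'=J''\oplus0$, with $J''$ invertible of size $d-1$. The zeros of $\tau$ are the critical points of $y_d=x_d/x_1$ on $\partial K$. At such a point a hyperplane $\{x_d=\lambda x_1\}$ is tangent to $K$. By the curvature assumption, $\Phi(\partial K)$ is locally a graph over $(y_1,\dots,y_{d-1})$ with a definite Hessian $H$. So the zeros are finite in number, and at each of them $df\ne0$ on $T=T_y\partial K$. The linearization $M$ is a nonzero multiple of $J''H$, which is similar to an invertible skew-symmetric matrix. For generic $J''$, its eigenvalues are distinct at every zero. We now modify $J$ near each zero to obtain \eqref{eq:zeros}.

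Take $0\neq v_0\in T$. The vectors $v_0$ and $Mv_0$ are independent, and $0\neq b\in T$ with $df(b)=0$. So there is $g\in SL(T)$ with $gv_0=b$ and $df(gMv_0)>0$. Then $\tilde M=gMg^{-1}$ satisfies $df(\tilde Mb)>0$. After a small change of $g$, we may also assume that $df$ vanishes on no complex eigenvector of $\tilde M$. For $v\ne0$, the function $a\mapsto df(\tilde Me^{a\tilde M}v)$ is then a nonzero trigonometric sum without constant term. It therefore takes positive values on $(0,\infty)$. So $\tilde M$ satisfies \eqref{eq:zeros}.

Choose coordinates $q\in\R^{d-1}$ on $\partial K$, centered at the zero, in which surface measure is $dq$. There is a volume-preserving diffeomorphism $\Upsilon$ of $\R^{d-1}$ that equals $g$ near $0$ and the identity outside the unit ball. Indeed, $g$ is a product of time-one maps of linear divergence-free fields. Each such field has the form $\nabla\cdot\Omega$ with $\Omega$ skew-symmetric, and $\Omega$ can be cut off.

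Let $\tau_\delta$ be the push-forward of $\tau$ under $q\mapsto\delta\Upsilon(q/\delta)$. It has the same zeros as $\tau$, and its linearization at $0$ is $\tilde M$. The fields $q\mapsto\delta^{-1}(\tau_\delta-\tau)(\delta q)$ are divergence-free, supported in the unit ball, and bounded in $C^\infty$. We use the Poincar\'e lemma with compact supports \cite[Chapter~I, \S4]{BT}. It gives a continuous linear operator that writes every smooth divergence-free field supported in the unit ball as $\nabla\cdot\Omega$, with $\Omega$ skew-symmetric and supported in a fixed cube. Rescaling, we obtain $\tau_\delta-\tau=\nabla_q\cdot\Omega_\delta$, where $\Omega_\delta=O(\delta^2)$ is supported in $\{|q|\le C\delta\}$.

In the collar coordinates $(q,r)$, add to $J$ the Piola transform of the field \eqref{eq:JOmega} with $p=r$ and $\Omega=-\chi(r/\delta)\Omega_\delta(q)$, where $\chi$ is a cutoff equal to $1$ near $0$. This changes the boundary field from $\tau$ to $\tau_\delta$. The added field is uniformly $O(\delta)$, so Assumption~\ref{as:trap} persists for small $\delta$. It vanishes at the zero of $\tau$, so $b$ is unchanged there. After this modification at each zero, the field belongs to $\calO$. \qed

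\end{document}
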